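# Soft Provedness and Revision Distance: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A flawed propositional theory can be used to rank examples by evaluating it "softly", with a small uncertainty $\epsilon$ attached to each doubtful component. Argamon-Engelson, Koppel, and Walters showed that, for tree-structured theories and small $\epsilon$, this ranking agrees with revision distance, the signed number of deletions needed to change an example's class. Their proof goes through an exact expansion of the soft value over all subtheories. In this paper we prove the same theorem without any such expansion. We keep only the exponent of $\epsilon$ in each soft value and in its complement, and observe that these exponents combine just as deletion counts do. The proof consists of one short induction and one cross-multiplication. It covers negation, arbitrary sets of hardened components, and infinite distances.

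**Keywords:** flawed domain theories, soft interpretation, revision distance, proof numbers, order-of-magnitude reasoning

## 1. Introduction

One way to exploit an unreliable domain theory is to ask how firmly it classifies each example. Numerical measures of this kind were developed for revising theories (Koppel, Feldman, & Segre, 1994a) and for classifying with them unrevised (Koppel, Feldman, & Segre, 1994b). Argamon-Engelson, Koppel, and Walters (2000) extended the latter approach to theories in which some components are trusted, or "hard". Their main theorem says that, in a tree-structured theory, sorting by soft value is consistent with sorting by revision distance.

Their proof, the only published one we know, puts a probability measure on subtheories. An inductive calculation, which exchanges products with sums over subsets of descendants, shows that the soft value is an expectation under this measure. The expectation is then grouped by number of deletions, two limits are extracted, and the theorem is finished in two cases. Related expansions over subsets are standard in reliability theory (see, e.g., Marichal, 2014).

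The theorem needs much less than an exact formula. It is enough to know each soft value, and its complement, up to a constant factor, and this can be read directly from the formula for a single component. We therefore use no probability measure, no sum over subtheories, and no count of optimal revisions. The final comparison needs no separate treatment of proved and unproved examples.

Two familiar ideas are involved. The sum-and-minimum recursion for the cost of changing the value of a tree is that of conspiracy numbers (McAllester, 1988) and of proof and disproof numbers (Allis, van der Meulen, & van den Herik, 1994). Replacing a quantity by its exponent in $\epsilon$, so that products become sums and sums become minima, is the calculus of ranking functions and order-of-magnitude probabilities (Spohn, 1988; Wilson, 1995; Goldszmidt & Pearl, 1996). Our contribution is to notice that matching these two recursions proves the theorem. No result from these works is assumed.

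Section 2 gives the definitions, Section 3 states the theorem and explains the idea, and Section 4 illustrates it. The complete proof is in the appendix.

## 2. Soft provedness and revision distance

The notions in this section are those of Argamon-Engelson et al. (2000), in abbreviated notation.

### 2.1. *Theories as trees*

Let $\Gamma$ be a finite propositional theory with negation-as-failure, whose root proposition $r$ occurs in no clause body. An example $E$ assigns truth values to the primitive propositions. The *components* of $\Gamma$ are the root, the clauses, and the individual occurrences of propositions and negated propositions in clause bodies.

The *children* of a non-primitive proposition are the clauses it heads. Those of a clause are its antecedents, and the child of a negated proposition is the occurrence that it negates. Occurrences of primitive propositions have no children, and we call such an occurrence a *true leaf* if its proposition is true in $E$.

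The theory is *tree-structured* if each non-primitive proposition occurs at most once in the clause bodies.¹ Primitive propositions may occur any number of times. The components reachable from $r$ then form a finite tree. The others play no role and are ignored.

Suppose some set of components has been deleted. Each component gets a Boolean *value* as follows:

- A deleted component or a true leaf has value 1.
- Any other component has value 0 if all its children have value 1 (in particular, if it has none), and value 1 otherwise.

This is the NAND form of the theory. The value of a literal is its truth value, while a clause has value 1 when it fails to fire. Thus a deleted antecedent is satisfied and a deleted clause never fires. The example is *proved* when $r$ has value 1.

### 2.2. *Soft values*

Fix a set $H$ of *hard* components, and call the others *soft*.² Give component $k$ the deletion cost $w_k=1$ if it is soft and $w_k=\infty$ if it is hard. Throughout, $\epsilon^\infty=0$, empty products are 1, and empty sums are 0.

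The *soft value* $u_k=u^H_\epsilon(E,k,\Gamma)\in[0,1]$ is 1 if $k$ is a true leaf. For any other $k$, with children $c_1,\dots,c_n$, it is

$$u_k=1-(1-\epsilon^{w_k})\prod_{i=1}^n u_{c_i}. \tag{1}$$

In particular, an occurrence of a false primitive proposition gets $\epsilon$ if it is soft and 0 if it is hard.

### 2.3. *Distances*

For a given example, let $p_k$ be the least number of soft components whose deletion gives $k$ the value 1. Let $q_k$ be the least number whose deletion gives it the value 0. Either is $\infty$ if no such deletion exists.

At the root, $p_r$ is the *proof distance* of $E$ and $q_r$ is its *refutation distance*. The *revision distance* is

$$D^H(\Gamma,E)=p_r-q_r .$$

One of $p_r,q_r$ is always 0, so this is a well-defined integer or $\pm\infty$.

## 3. Justification: Distances as exponents

**Theorem 1** (Argamon-Engelson, Koppel, & Walters, 2000). *Let $\Gamma$ be a tree-structured theory with root $r$, and let $H$ be any set of its components. If two examples satisfy $D^H(\Gamma,E_1)>D^H(\Gamma,E_2)$, then*

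$$u^H_\epsilon(E_1,r,\Gamma)<u^H_\epsilon(E_2,r,\Gamma)$$

*for every sufficiently small $\epsilon>0$.*

The idea is that $u_k$ has order $\epsilon^{p_k}$ and $1-u_k$ has order $\epsilon^{q_k}$. To give a component the value 0 we must attend to all of its children, so the costs add. Correspondingly, $1-u_k$ is a product, so the exponents add. To give it the value 1 we need only the cheapest of several options. Correspondingly, $u_k$ is comparable to the largest of several terms, which is the one with the smallest exponent.

When the revision distance is finite, it is therefore the exponent of $\epsilon$ in the odds $u_r/(1-u_r)$. A larger distance means smaller odds, and so a smaller soft value. In the appendix we compare the odds by cross-multiplying, which takes care of infinite distances too.

## 4. Illustrations

### 4.1. *Reading off the exponents*

Consider the theory $r\leftarrow a;\ \ r\leftarrow b,c;\ \ r\leftarrow d,e$ of Argamon-Engelson et al. (2000), with every component soft. If all five primitives are true, refuting $r$ takes three deletions, and $1-u_r=(1-\epsilon)\epsilon^3$. If only $a$ is true, it takes one, and

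$$1-u_r=(1-\epsilon)\,\epsilon\,\bigl(1-(1-\epsilon)\epsilon^2\bigr)^2 .$$

Our proof retains the exponents 3 and 1 and discards the remaining factors.

### 4.2. *The need for a tree*

Now consider

$$r\leftarrow x,P,\neg P;\qquad r\leftarrow y,a,b;\qquad P\leftarrow c,$$

where only the occurrences of $a$, $b$, and $c$ are soft. No deletion proves $E_1=\{x\}$, so its revision distance is $\infty$, and its soft value is $\epsilon(1-\epsilon)$. The example $E_2=\{y\}$ has revision distance 2 and soft value $\epsilon^2$. The conclusion of the theorem fails for every $\epsilon\le 1/2$. The two occurrences of $P$ share a subtree, so the costs of satisfying $P$ and $\neg P$ cannot simply be added.

## 5. Conclusions

We have proved the ranking theorem under its original hypotheses by comparing two recursions, one for soft values and one for deletion counts. The interpretation of the soft value as an expectation carries additional information, such as the leading coefficient in $\epsilon$, but the theorem does not depend on it. The corollaries on perfect and pseudo-perfect theories in Argamon-Engelson et al. (2000) are derived from Theorem 1, so they do not depend on it either.

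## Appendix A: Proof of the theorem

For nonnegative functions of $\epsilon$, write $f\asymp g$ if there are constants $A,B>0$ with $Ag\le f\le Bg$ for all $0<\epsilon\le\frac12$. This relation is preserved by finite products and maxima, and $f\asymp\epsilon^\infty$ means $f=0$.

**Lemma 1.** *For every example and every component $k$ of a tree-structured theory,*

$$u_k\asymp\epsilon^{p_k}\qquad\text{and}\qquad 1-u_k\asymp\epsilon^{q_k}.$$

**Proof:** We use induction up the tree. A true leaf has $u_k=1$, $p_k=0$, and $q_k=\infty$, as required.

Any other $k$, with children $c_1,\dots,c_n$ ($n\ge0$), has value 0 exactly when it is not deleted and all its children have value 1. The children's subtrees are disjoint, so deletions in them can be chosen separately. Hence

$$q_k=p_{c_1}+\dots+p_{c_n},\qquad p_k=\min\{w_k,q_{c_1},\dots,q_{c_n}\}.$$

Since $\frac12\le1-\epsilon^{w_k}\le1$, equation (1) and the inductive hypothesis give

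$$1-u_k\;\asymp\;\prod_{i=1}^n u_{c_i}\;\asymp\;\epsilon^{p_{c_1}+\dots+p_{c_n}}\;=\;\epsilon^{q_k}.$$

Next, for $y_0,\dots,y_n\in[0,1]$, the number $1-\prod_i(1-y_i)$ lies between $\max_i y_i$ and $\sum_i y_i\le(n+1)\max_i y_i$. By (1), this number is $u_k$ when $y_0=\epsilon^{w_k}$ and $y_i=1-u_{c_i}$ for $i\ge1$. So the inductive hypothesis also gives

$$u_k\;\asymp\;\max\{\epsilon^{w_k},\epsilon^{q_{c_1}},\dots,\epsilon^{q_{c_n}}\}\;=\;\epsilon^{p_k}. \qquad\square$$

**Proof of Theorem 1:** Let $u,p,q$ be the soft value and the two distances at the root for $E_1$, and let $u',p',q'$ be those for $E_2$. The hypothesis $p-q>p'-q'$ forces $q$ and $p'$ to be finite, and gives $p+q'>p'+q$. By Lemma 1,

$$u(1-u')\asymp\epsilon^{p+q'}\qquad\text{and}\qquad u'(1-u)\asymp\epsilon^{p'+q}.$$

The second exponent is finite and smaller than the first, so $u(1-u')<u'(1-u)$ for all sufficiently small $\epsilon>0$. Adding $uu'$ to both sides yields $u<u'$. $\square$

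## Notes

1. The original wording limits each non-primitive proposition to one clause body. The original proof uses the disjointness of sibling subtrees, so it also excludes two occurrences within that body. Section 4.2 shows that the theorem requires this reading.
2. Since $H$ is arbitrary, any convention under which certain components, such as the root, can be neither softened nor deleted is covered by placing them in $H$.
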